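# The Value of Observing Occupancy in Independent and Collaborative Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the clearing system of Lu, Lewis and Pender, $C_1$ flexible servers process a batch of jobs with exponential service times, either alone or jointly with one of $C_2$ dedicated servers. The optimal choice depends on the queue length and on the occupancy of the two service stations. We determine how much is lost by using the queue length alone, which amounts to fixing the mode of every job in advance.

When the servers start idle, the worst-case ratio between the costs of the best such plan and the optimal policy is exactly $1+1/\sqrt2$. The upper bound holds for all rates, holding costs, numbers of servers and batch sizes. If collaboration is the faster mode, the worst-case ratio for a given $C_2$ is $1+\Theta(C_2^{-1/2})$. Still for an idle start, we find the exact worst-case ratio of plans that switch modes a bounded number of times. For $C_2<C_1$, it is $C_1/C_2$ if collaboration is faster and at most $4/3$ otherwise. From an arbitrary initial state with $i$ waiting jobs and fixed parameters, the bound $1+1/\sqrt2$ holds up to a term $O(1/i)$.

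## 1 Introduction

We consider a system in which frontline workers can complete a job alone or bring it to a scarce specialist. A nurse practitioner may call in a physician, for example, and a technician may request a shared machine. A worker who asks for help stays with the job until the specialist is free. An ill-timed request therefore delays both that job and the jobs behind it.

Lu, Lewis and Pender [1] model this decision as a Markov decision process. They prove that an optimal policy compares the queue length with a threshold that depends on the number of jobs at the collaborative station. Three of their benchmark policies ignore this occupancy, and in some of their experiments such a benchmark costs more than ten times the optimum. They attribute the losses in part to the missing dependence on occupancy.

Those benchmarks are not tuned to the instance, so the experiments leave open how much the occupancy information is worth. Three questions arise:

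- Can a better use of the queue length make the occupancy unnecessary?
- If not, what is the largest advantage that the optimal policy can have?
- Is a single well-chosen threshold good enough?

A rule that uses only the queue length is a list prescribing the mode of each job. We call it a *plan*. We construct instances in which the cost of every plan is at least $1+1/\sqrt2-o(1)$ times the optimum. We also prove that, when the servers start idle, some plan is always within a factor $1+1/\sqrt2\approx1.707$. Thus the dependence on occupancy in [1] cannot be removed for free, and no idle-start instance can show a larger advantage for it. Plans that attain the guarantee must in general interleave the two modes. With any bounded number of switches, the loss can be arbitrarily large.

The constant comes from a queue that the plan cannot see. Suppose there is one specialist, and the plan prescribes independent service at $1+\varepsilon$ times the rate that would keep the specialist exactly occupied. It pays for a fraction $\varepsilon$ of extra independent jobs. In the worst case, about $1/(2\varepsilon)$ workers still wait for the specialist. The two losses balance at $\varepsilon=1/\sqrt2$. Most of the upper-bound proof shows that short batches, few servers and the cost of the upstream queue cannot make matters worse.

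### 1.1 Operational implications

The following statements concern a batch that starts with idle servers.

- **Assignment in advance.** Fixing every job's mode before work begins need never add more than 71% to the optimal expected cost.
- **Where monitoring matters.** The worst case has one fast specialist and many frontline workers. With $C_2$ specialists and faster collaborative service, the relative loss is at most $1/\sqrt{2C_2}$.
- **When one threshold suffices.** If collaboration is no faster than independent service, one switch from independent to collaborative service is within $4/3$ of optimal.

### 1.2 Organization of paper

Section 2 reviews related work. Section 3 gives the model, the main results and the supporting results. Section 4 constructs the plans, and Section 5 proves the lower bounds. Section 6 concludes. The supporting results are proved in the Appendix.

## 2 Literature Review

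The closest work is [1]. We use its model and three of its structural results, which are restated in Appendix A.1. Its guarantees bound the error in approximate thresholds, while its cost comparisons are numerical. We know of no earlier worst-case bound on the value of observing occupancy in this model.

The ratio between the best nonadaptive and adaptive policies is called the *adaptivity gap*, following Dean, Goemans and Vondrák [2]. In stochastic parallel machine scheduling it is unbounded for fixed assignments of jobs to machines [3, 4] and for fixed job orders [5]. Constant guarantees for static policies are known in the pricing of queues and reusable resources [6, 7]. Here the jobs are identical and go to the first free server, and only the service mode is fixed.

Our plans use evenly spaced, or *regular*, binary sequences. Hajek [8] proved their optimality for open-loop admission to an exponential queue, and Altman, Gaujal and Hordijk [9] developed a general theory. Both the randomly shifted regular sequence in our upper bound and the convexity argument in our lower bound follow ideas from this literature. Anselmi and Gaujal [10] compare random routing with routing that remembers its past decisions, and Anselmi, Gaujal and Nesti [11] study the asymptotic optimality of periodic routing. These works compare open-loop policies with one another in the long run. We compare them with the optimal feedback policy over a finite batch, in a system with blocking.

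We also use Loynes' stationary construction [12] and Kingman's bound [13]. Proposition 3.7, which says that fast jobs should come first, is in the spirit of the shortest-expected-processing-time rule [14].

## 3 Problem Description and Main Results

There are $C_1$ flexible (Type-I) servers, $C_2$ dedicated (Type-II) servers and $n>C_1$ jobs, with no arrivals. A free Type-I server immediately takes the next job to one of two stations.

- At Station 1, it serves the job independently at exponential rate $\mu_1$.
- At Station 2, the pair waits in order of arrival for a Type-II server. The job is then served at exponential rate $\mu_2$.

The Type-I server stays with its job until completion. A job costs $h_0\ge0$, $h_1>0$ and $h_2>0$ per unit time in the initial queue, at Station 1 and at Station 2, respectively. Let $W_0^\pi,W_1^\pi,W_2^\pi$ be the expected total times that jobs spend in these places under a policy $\pi$. Its cost is
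$$V^\pi=h_0W_0^\pi+h_1W_1^\pi+h_2W_2^\pi.$$

As in [1], $v(i,k,\ell)$ is the optimal cost with $i$ jobs in the queue, $k$ at Station 1 and $\ell$ at Station 2. Except in Corollary 3.4, we assume an **idle start**: all servers are free at time zero, so the controller also chooses the modes of the first $C_1$ jobs. The optimal cost is then
$$v_n=\min_{0\le k\le C_1}v(n-C_1,k,C_1-k).$$

**Definition 3.1.** A **plan** is a word $w\in\{1,2\}^n$, which sends the $r$th job to Station $w_r$. A **switch** is an index $r$ with $w_r\ne w_{r+1}$. Define
$$\Gamma=\frac{\min_wV^w}{v_n},$$
and define $\Gamma_s$ in the same way using only plans with at most $s$ switches.

The $r$th job leaves $n-r$ jobs in the queue. Plans are therefore exactly the rules that observe only the current queue length. They may depend on $n$ and on all parameters, but they do not observe the clock or the station at which a completion occurred. A randomized plan costs an average of plan costs, so randomization does not change $\Gamma$.

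### 3.1 Main results

**Theorem 3.1.** *For an idle start, the following hold for all $n$ and all holding costs.*

1. *If $C_2<C_1$ and $\mu_2>\mu_1$, then $\Gamma\le1+1/\sqrt{2C_2}$.*
2. *If $C_2<C_1$ and $\mu_2\le\mu_1$, then $\Gamma\le4/3$.*
3. *If $C_2\ge C_1$, then $\Gamma=1$.*

The three statements are proved in Sections 4.2, 4.3 and 4.4.

**Theorem 3.2.** *Fix $C_2$, and consider all idle-start instances with this $C_2$ and with $\mu_2>\mu_1$.*

1. *If $C_2=1$, the supremum of $\Gamma$ is at least $1+1/\sqrt2$.*
2. *For every $C_2$, it is at least $1+1/(4e\sqrt{C_2})$.*

*Consequently, the supremum of $\Gamma$ over all idle-start instances equals $1+1/\sqrt2$.*

The lower bounds are proved in Section 5.1. The last sentence follows from Theorem 3.1.

**Theorem 3.3.** *Fix $C_2<C_1$ and $s\ge1$, and put $z=C_2/C_1$. For an idle start, the supremum of $\Gamma_s$ over $n$, the costs and the rates equals*

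1. *$1/z$ under the restriction $\mu_2>\mu_1$;*
2. *$1/(1-z+z^2)$ under the restriction $\mu_2\le\mu_1$.*

The upper bounds are proved in Sections 4.2 and 4.3, and the lower bounds in Section 5.2. Table 3.1 summarizes the results.

**Table 3.1.** Worst-case ratios for an idle start and $C_2<C_1$.

| | $\mu_2>\mu_1$ | $\mu_2\le\mu_1$ |
|---|---|---|
| Bounded number of switches, given $C_1,C_2$ | $1/z$ | $1/(1-z+z^2)$ |
| All plans, given $C_2$ | $1+\Theta(C_2^{-1/2})$ | at most $4/3$ |
| All plans, all $C_2$ | $1+1/\sqrt2$ | at most $4/3$ |

Other initial states are treated in Section 4.5, with the following result.

**Corollary 3.4.** *Fix the numbers of servers, the rates and the costs. From any state $(i,k,\ell)$ with $i\ge1$, some rule that observes only the queue length costs at most $\big(1+1/\sqrt2+O(1/i)\big)v(i,k,\ell)$.*

### 3.2 Supporting results

The ratios $\Gamma$ and $\Gamma_s$ are continuous in $h_0$. We may therefore assume $h_0>0$ in the upper bounds, and examples with $h_0=0$ can be perturbed to have $h_0>0$. Rescale time so that $\mu_1=1$, and assume $C_2<C_1$ except in Section 4.4. Put
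$$m=\mu_2,\qquad M=C_2m,\qquad K=C_1-C_2,\qquad I=n-C_1.$$
With $k=C_1-\ell$, define
$$d(\ell)=k+m\min\{\ell,C_2\},\qquad \tau(\ell)=\frac1{d(\ell)},\qquad \delta(\ell)=\frac{k}{d(\ell)},\qquad p=\delta(C_2)=\frac{K}{K+M}.$$
Thus $\delta(\ell)$ is the probability that the next completion is at Station 1. It decreases strictly from $\delta(0)=1$ to $\delta(C_1)=0$.

Let $\ell_j$ and $k_j=C_1-\ell_j$ be the occupancies after $j$ completions and the ensuing assignments. Let $X_j$ indicate that the next completion is at Station 1, and let $Y_j$ indicate that the next job is sent there. With independent uniform variables $U_j$ on $(0,1)$, we can take
$$X_j=\mathbb I\{U_j\le\delta(\ell_j)\},\qquad \ell_{j+1}=\ell_j+X_j-Y_j\qquad(0\le j<I).\tag{3.1}$$
For any sequence, write $X(s,j)=X_s+\dots+X_{j-1}$. Put $F_j=\mathbb EX(0,j)$, and let $t_j=\sum_{s<j}\mathbb E\tau(\ell_s)$ be the mean time of the $j$th completion. Then
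$$W_0=\sum_{j=1}^It_j,\qquad W_1=\mathbb E[k_0+Y(0,I)]=F_I+\mathbb Ek_I.\tag{3.2}$$
In particular, $W_1$ is the expected number of independent jobs.

A job that enters Station 2 as its $\ell$th occupant stays for a mean time $\max\{\ell,C_2\}/M$. Define
$$\Psi(b)=\sum_{s=1}^b\max\{C_2,\min\{s,C_1\}\},$$
and interpolate linearly between integers. This function is increasing and convex, with slope at most $C_1$. Counting first by jobs and then by time gives
$$MW_2=\mathbb E\Psi(\ell_0)+\sum_{j<I}\mathbb E\big[(1-Y_j)\max\{\ell_{j+1},C_2\}\big],\tag{3.3}$$
$$MW_2=M\sum_{j<I}\mathbb E[\ell_j\tau(\ell_j)]+\mathbb E\Psi(\ell_I).\tag{3.4}$$

The first lemma collects what we need from [1].

**Lemma 3.5.** *There is an optimal policy $\pi^*$ with the following properties for $0\le j\le I$.*

1. *If $m\le1$, then $\ell_j$ is non-decreasing in $j$.*
2. *If $m>1$ and $h_1\le(C_2+1)h_2/M$, then $\ell_j\le C_2$.*
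3. *If $m>1$ and $h_1>(C_2+1)h_2/M$, then $\ell_j\ge C_2$.*

**Lemma 3.6.** *Run the same plan in two systems in which each station's total service rate is a non-decreasing function of its occupancy. If both functions are at least as large in the first system, then $W_0$ is no larger in the first system.*

One auxiliary model covers all the parameter regimes.

**Definition 3.2.** A **two-speed system** has parameters $(\bar u,\mu,\nu,\sigma)$, where $1\le\bar u\le C_1$, $0\le\nu\le\mu$, $\sigma\ge\bar u\nu$ and $\mu,\sigma>0$. Each job is labeled fast or slow when it starts. While the queue is nonempty and $u$ fast jobs are in service, fast jobs complete at total rate $u\mu$ and slow jobs at total rate $\sigma-u\nu$. Policies must keep $u\le\bar u$.

The **front-loaded policies** $\pi_0,\dots,\pi_{\bar u+I}$ are the following.

- For $r\le\bar u$, policy $\pi_r$ makes the first $r$ jobs fast and all others slow.
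- Policy $\pi_{\bar u+J}$ starts with $\bar u$ fast jobs. At each of the first $J$ completions, the new job gets the label of the completed job. All later jobs are slow.

Let $a_r$ be the expected number of fast jobs under $\pi_r$. For $0\le a\le a_{\bar u+I}$, let $\pi[a]$ be the mixture of two consecutive policies $\pi_r$ that has $a$ fast jobs in expectation.

If $\bar u=C_1$ and $\sigma=C_1\nu$, then every $\pi_r$ is a plan: its first $r$ jobs are fast and the rest are slow.

**Proposition 3.7.** *Suppose a policy $\pi$ for a two-speed system has $a$ fast jobs in expectation. Then $a\le a_{\bar u+I}$, and $W_0^{\pi[a']}\le W_0^\pi$ whenever $a\le a'\le a_{\bar u+I}$.*

When $\ell_j\ge C_2$ throughout, the original system is a two-speed system with parameters $(K,1,0,M)$. The independent jobs count as fast, because a job waiting at Station 2 adds nothing to the service rate. The next result bounds the effect of front-loading on $W_2$ in this case.

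**Proposition 3.8.** *Suppose $m\ge1$, a policy $\pi$ keeps $\ell_j\ge C_2$ for $0\le j\le I$, and $a=W_1^\pi$. In the two-speed system $(K,1,0,M)$,*
$$MW_2^{\pi[a]}\le MW_2^\pi+\min\{a,K/2\}.$$

The last result supplies the sequence that will replace feedback.

**Lemma 3.9.** *Let $X_0,X_1,\dots$ be independent Bernoulli$(p)$ variables, and let $\varepsilon>0$. There is a random binary sequence $\tilde Y$, independent of these variables, such that the recursion*
$$Z_0=0,\qquad Z_{j+1}=(Z_j+X_j-\tilde Y_j)^+$$
*satisfies, for every $j$,*
$$\mathbb EZ_j\le\frac{1-p}{2\varepsilon},\qquad \mathbb E\tilde Y(0,j)+\mathbb EZ_j\le(1+\varepsilon)pj.\tag{3.5}$$

## 4 Plan Design

Throughout this section, $\varepsilon=1/\sqrt{2C_2}$ and $\gamma=1+\varepsilon$. A star marks quantities under $\pi^*$.

### 4.1 Replacing feedback by a regular sequence

A **holding policy** starts with $\ell_0=C_2$ and uses $Y_j=X_j$ for $j<J$, where $0\le J\le I$ is fixed. It then takes a constant action $Y_j=y\in\{0,1\}$. For its first $J$ steps it keeps every Type-II server busy and lets no job wait for one, which requires feedback.

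**Proposition 4.1.** *Suppose $m\ge1$. For every holding policy $\pi$, there is a randomized plan $w$ with*
$$W_0^w\le\gamma W_0^\pi,\qquad W_1^w\le\gamma W_1^\pi-\varepsilon K,\qquad W_2^w\le\gamma W_2^\pi.$$

*Proof.* The plan starts with $\tilde\ell_0=C_2$, uses the sequence $\tilde Y_j$ of Lemma 3.9 for $j<J$, and then takes the action $y$. Tildes mark its quantities. Drive both systems by the same variables $U_j$, independent of $\tilde Y$. Under $\pi$, the variables $X_0,\dots,X_{J-1}$ are independent Bernoulli$(p)$. Define $Z_j$ as in Lemma 3.9 for $j\le J$, and put $Z_j=Z_J$ afterwards.

The map $\ell\mapsto\ell+\mathbb I\{U_j\le\delta(\ell)\}$ is non-decreasing and 1-Lipschitz. Hence
$$\tilde\ell_{j+1}-\ell_{j+1}\le(\tilde\ell_j-\ell_j)^++Y_j-\tilde Y_j.$$
By induction and the identity $1/(2\varepsilon)=\varepsilon C_2$,
$$\tilde\ell_j\le\ell_j+Z_j,\qquad \mathbb EZ_j\le\varepsilon C_2(1-p).\tag{4.1}$$
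Moreover, $Z_j$ and $\ell_j$ are independent. Indeed, $\ell_j$ is constant for $j\le J$, and afterwards it depends only on $U_J,\dots,U_{j-1}$.

**Time at Station 1.** We have $W_1^\pi=K+pJ+y(I-J)$. By (3.5), $W_1^w\le K+\gamma pJ+y(I-J)$, which gives the claim.

**Time at Station 2.** Under $\pi$, the first $C_1+J$ jobs contribute $C_2^2+C_2(1-p)J$ to (3.3). Since $Z_J\ge X(0,J)-\tilde Y(0,J)$, we have $\mathbb E\tilde Y(0,J)\ge pJ-\varepsilon C_2$. By (4.1), their contribution under the plan is at most
$$C_2^2+C_2\big(J-\mathbb E\tilde Y(0,J)\big)+\sum_{j=1}^J\mathbb EZ_j\le\gamma\big(C_2^2+C_2(1-p)J\big).$$
If $y=1$, later jobs contribute nothing. If $y=0$, each contributes at least $C_2$ under $\pi$, and at most $\varepsilon C_2$ more under the plan. Thus $W_2^w\le\gamma W_2^\pi$.

**Time in the queue.** Put
$$\lambda=\frac{1-1/m}{C_1}\ge0,\qquad \chi(\ell)=\tau(\ell)-\lambda\delta(\ell).$$
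For $\ell\le C_2$, the function $\chi$ equals the constant $1/(mC_1)$. For $\ell\ge C_2$, it equals $(1+\lambda M)\tau(\ell)-\lambda$ and is increasing. If $C_2\le\ell\le\ell'$, then
$$\tau(\ell')-\tau(\ell)=(\ell'-\ell)\tau(\ell)\tau(\ell')\le(\ell'-\ell)\tau(\ell)/M.$$
Also, $C_2(1/M+\lambda)=1-\lambda K$, and $\tau$ is smallest at $C_2$ because $m\ge1$. It follows that, for all $\ell$ and $\ell'$,
$$\chi(\ell')-\chi(\ell)\le(1-\lambda K)\,\tau(\ell)\,\frac{(\ell'-\ell)^+}{C_2}.$$
Using (4.1) and independence, we obtain
$$\sum_{s<j}\mathbb E[\chi(\tilde\ell_s)-\chi(\ell_s)]\le\varepsilon(1-\lambda K)t_j.\tag{4.2}$$
Next, (3.1), (3.5) and $p=K\tau(C_2)$ give
$$\tilde F_j-F_j=\mathbb E[\tilde Y(0,j)-Y(0,j)+\tilde\ell_j-\ell_j]\le\varepsilon p\min\{j,J\}\le\varepsilon Kt_j.\tag{4.3}$$
Adding $\lambda$ times (4.3) to (4.2) yields $\tilde t_j-t_j\le\varepsilon t_j$. Summing over $j$ completes the proof. ∎

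### 4.2 Collaborative service faster than independent ($\mu_2>\mu_1$)

*Proof of Statement 1 in Theorem 3.1.* There are two cases.

**Case 1: $h_1\le(C_2+1)h_2/M$.** By Lemma 3.5, $\pi^*$ keeps $\ell_j\le C_2$. It is therefore a policy for the two-speed system $(C_2,m,1,C_1)$, with the collaborative jobs labeled fast. Let $a$ be its expected number of such jobs.

Neither $\pi^*$ nor $\pi[a]$ lets a job wait at Station 2, so they have the same $W_1$ and $W_2$. Proposition 3.7 then gives $V^{\pi[a]}\le v_n$. Each component of $\pi[a]$ is a plan or a holding policy, and Proposition 4.1 gives $\Gamma\le\gamma$.

**Case 2: $h_1>(C_2+1)h_2/M$.** Now $\pi^*$ keeps $\ell_j\ge C_2$. Put $a=W_1^*$. Propositions 3.7 and 3.8, applied to the system $(K,1,0,M)$, give
$$V^{\pi[a]}\le v_n+\frac{h_2}{M}\min\{a,K/2\}\le v_n+\varepsilon h_1\min\{a,K/2\}.$$
The second inequality uses $1/(C_2+1)\le\varepsilon$.

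If $a\le K$, then $\pi[a]$ is a randomized plan. Its cost is at most $\gamma v_n$, because $h_1a\le v_n$. If $a>K$, it is a mixture of holding policies. Proposition 4.1 then gives a randomized plan of cost at most
$$\gamma\Big(v_n+\frac{\varepsilon h_1K}{2}\Big)-\varepsilon h_1K\le\gamma v_n,$$
since $\gamma\le2$. ∎

*Proof of the upper bound in Statement 1 of Theorem 3.3.* In Case 1, $\pi^*$ is also a policy for the two-speed system $(C_1,m,1,C_1)$. In that system, $\pi[a]$ mixes plans with at most one switch and has $W_0\le W_0^*$. The rates in the original system are at least $z$ times the rates in that system. By Lemma 3.6, the same mixture has $W_0\le W_0^*/z$ in the original system. It also has $W_1=W_1^*$ and $W_2\le aC_1/M=W_2^*/z$.

In Case 2, send every job to Station 2. Since $d(\ell)\le M/z=d(C_1)/z$ for all $\ell$, this plan has $W_0\le W_0^*/z$. Each job has expected station cost at most $h_2/(zm)$. Under any policy, each job has expected station cost at least $\min\{h_1,h_2/m\}=h_2/m$. Thus $\Gamma_1\le1/z$ in both cases. ∎

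### 4.3 Collaborative service no faster than independent ($\mu_2\le\mu_1$)

*Proof of Statement 2 in Theorem 3.1 and of the upper bound in Statement 2 of Theorem 3.3.* Put $\kappa=1/(1-z+z^2)\le4/3$. We show that $\Gamma_1\le\kappa$.

Consider the two-speed system $(C_1,1,zm,M)$, with the independent jobs labeled fast. Its total rate is $d'(\ell)=k+zm\ell$. The ratio $d/d'$ equals one at $\ell=0$ and $\ell=C_1$, and it is monotone on each side of $C_2$. Its value at $C_2$ is
$$\frac{1-z+zm}{1-z+z^2m}\in[1,\kappa],$$
because $m\le1$. Therefore
$$d'\le d\le\kappa d'.\tag{4.4}$$

By Lemma 3.5, $\ell_j$ never decreases under $\pi^*$. We imitate this policy in the auxiliary system, from the same initial state:

- After a slow completion, start a slow job.
- After a fast completion, start a slow job with probability $d'(\ell_j)/d(\ell_j)$ if $\pi^*$ would choose Station 2. Otherwise start a fast job.

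The sequence $(\ell_j)$ then has the same law in both systems. Write $a=W_1^*$. By (3.2) and (4.4), the imitation has $W_0\le\kappa W_0^*$, and its expected number of fast jobs is at most $a'=\min\{n,\kappa a\}$.

The mixture $w=\pi[a']$ consists of plans with at most one switch. By Proposition 3.7 and Lemma 3.6, $W_0^w\le\kappa W_0^*$ in the original system. Also $W_1^w=a'\le\kappa W_1^*$.

It remains to bound $W_2^w$. The $s$th collaborative job enters Station 2 with at most $\min\{s,C_1\}$ occupants, itself included. Since $w$ mixes two consecutive job counts, $MW_2^w\le\Psi(n-a')$. Under $\pi^*$, (3.2) gives
$$n-a'\le\mathbb E\ell_I+(I-\kappa F_I)^+.$$
The inequality $d\le\kappa d'$ can be rewritten as $C_1(1-\kappa\delta(\ell))\le\kappa M\ell\tau(\ell)$. The slope bound for $\Psi$, Jensen's inequality and (3.4) now yield
$$\begin{aligned}
MW_2^w&\le\Psi(\mathbb E\ell_I)+C_1(I-\kappa F_I)^+\\
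&\le\mathbb E\Psi(\ell_I)+\kappa M\sum_{j<I}\mathbb E[\ell_j\tau(\ell_j)]\le\kappa MW_2^*.
\end{aligned}$$
Hence $V^w\le\kappa v_n$. ∎

### 4.4 No queueing for collaborative service ($C_2\ge C_1$)

*Proof of Statement 3 in Theorem 3.1.* The system is a two-speed system with $\bar u=C_1$, $\mu=\max\{1,m\}$, $\nu=\min\{1,m\}$ and $\sigma=C_1\nu$. Both $W_1$ and $W_2$ are determined by the expected number of fast jobs. By Proposition 3.7, some $\pi[a]$ is optimal, and it is a mixture of plans. ∎

### 4.5 Arbitrary initial states

*Proof of Corollary 3.4.* Take a best plan for $n=i+C_1$. By Theorem 3.1, its cost is at most
$$(1+1/\sqrt2)v_n\le(1+1/\sqrt2)v(i,k,\ell).$$
Run its last $i$ letters from its own initial state and from $(i,k,\ell)$, using the same variables $U_j$. The distance between the two occupancies never increases. While positive, it decreases at each step with probability at least $\min_\ell\{\delta(\ell)-\delta(\ell+1)\}>0$.

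The two runs therefore differ for $O(1)$ steps in expectation. Each step costs $O(1+h_0i)$, and the cost after the queue empties is $O(1)$. Since $v(i,k,\ell)=\Omega(i+h_0i^2)$, the result follows. ∎

## 5 Worst-Case Analysis

### 5.1 Unrestricted plans

**Example 5.1.** Fix $C_2$. For a large integer $r$, take
$$K=r,\quad M=r^2-r,\quad I=r^3,\quad h_0=0,\quad h_1=r,\quad h_2=m=M/C_2.$$
Then $p=1/r$. An independent job costs $r$ in expectation, and a collaborative job that does not wait costs $1$. The holding policy with $J=I$ shows that
$$v_n\le r(K+pI)+C_2+(1-p)I=(2+o(1))I.\tag{5.1}$$

*Proof of Theorem 3.2.* For each $r$, take a best plan $w$ in Example 5.1. Its actions $Y_j$ are deterministic. Define
$$x_r=\frac{rY(0,I)}{I},\qquad P_r^+=\frac1I\sum_{j<I}\mathbb E(\ell_j-C_2)^+,\qquad P_r^-=\frac1I\sum_{j<I}\mathbb E(C_2-\ell_j)^+.$$
We have $F_I\le Y(0,I)+C_1$ by (3.1), and
$$m\ell\tau(\ell)=(1-\delta(\ell))\max\{1,\ell/C_2\}\ge1-\delta(\ell)+(1-p)\frac{(\ell-C_2)^+}{C_2}.$$
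Equations (3.2) and (3.4) therefore give
$$\frac{V^w}{I}\ge x_r+1-\frac{F_I}{I}+(1-p)\frac{P_r^+}{C_2}.$$
The left side is bounded, by Theorem 3.1 and (5.1). Pass to a subsequence on which $(x_r,P_r^+,P_r^-)$ converges to a finite limit $(x,P^+,P^-)$. Then $F_I/I\to0$, and
$$\liminf\Gamma\ge\frac12\Big(1+x+\frac{P^+}{C_2}\Big).\tag{5.2}$$

We next show that a plan cannot cancel the fluctuations in Station 1 completions. Put $L=\lfloor\sqrt r\rfloor$ and $B_j=\mathbb I\{U_j\le\delta(C_2+L)\}$. These variables are independent and identically distributed, with $r\,\mathbb EB_j\to1$. For $s\le j$,
$$\ell_j\ge\min\{\ell_s,C_2\}+\min\{L,B(s,j)\}-Y(s,j).\tag{5.3}$$
This follows by induction on $j$. If $\ell_j\le C_2+L$, then $X_j\ge B_j$ and (3.1) preserves the inequality. Otherwise $\ell_{j+1}\ge C_2+L$, which is at least the right side.

Below, $\Pi$ denotes a unit-rate Poisson process.

**Case 1: $C_2=1$.** Since $\delta(0)=1$, we always have $\ell_{s-1}+X_{s-1}\ge1$. Hence $\min\{\ell_s,1\}\ge1-Y_{s-1}$ for $s\ge1$.

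Fix a finite set $\Theta\subset[0,\infty)$ containing $0$. Write $b_\theta=\lfloor r\theta\rfloor$ and $b=\max_\theta b_\theta$. For $b<j<I$, (5.3) gives
$$\mathbb E(\ell_j-1)^+\ge\Phi_r\Big(\big(Y(j-b_\theta-1,j)\big)_{\theta\in\Theta}\Big),$$
where
$$\Phi_r(y)=\mathbb E\max_{\theta\in\Theta}\big[\min\{L,B(0,b_\theta)\}-y_\theta\big].$$
The function $\Phi_r$ is convex and non-increasing. The average of $Y(j-b_\theta-1,j)$ over $b<j<I$ is at most
$$\frac{(b_\theta+1)Y(0,I)}{I-b-1},$$
which tends to $x\theta$. Jensen's inequality, the Poisson limit of $B$ and Fatou's lemma now give
$$P^+\ge\mathbb E\max_{\theta\in\Theta}[\Pi(\theta)-x\theta].$$
Let $\Theta$ increase to a dense set. By monotone convergence,
$$P^+\ge\mathbb E\sup_{\theta\ge0}[\Pi(\theta)-x\theta].$$
This expectation is infinite for $x\le1$, so $x>1$. It then equals $1/(2(x-1))$, by the Pollaczek–Khinchine formula for the M/D/1 workload. Substituting in (5.2) yields
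$$\liminf\Gamma\ge1+\frac12\Big((x-1)+\frac1{2(x-1)}\Big)\ge1+\frac1{\sqrt2}.$$

**Case 2: general $C_2$.** For $1\le\ell\le C_2$, we have $r\delta(\ell)\to C_2/\ell\ge1+(C_2-\ell)/C_2$. Also $r\delta(0)=r$, and $r\delta(\ell)\ge1-(\ell-C_2)/r$ for $\ell\ge C_2$. Thus, uniformly in $\ell$,
$$r\delta(\ell)\ge1+\frac{(C_2-\ell)^+}{C_2}-\frac{(\ell-C_2)^+}{r}-o(1).$$
Averaging along the process and using $F_I\le Y(0,I)+C_1$ gives $x\ge1+P^-/C_2$. With $\eta=x-1+P^+/C_2$, we obtain
$$0\le x-1\le\eta,\qquad P^++P^-\le C_2\eta.$$
By (5.3),
$$(\ell_j-C_2)^++(C_2-\ell_s)^+\ge\big(\min\{L,B(s,j)\}-Y(s,j)\big)^+.$$
Average over windows of length $j-s=rC_2$, and pass to the limit as in Case 1. This gives
$$C_2\eta\ge\mathbb E\big(\Pi(C_2)-xC_2\big)^+\ge\mathbb E\big(\Pi(C_2)-C_2\big)^+-C_2\eta.$$
For a positive integer $c$, Stirling's bound $c!\le e\,c^{c+1/2}e^{-c}$ shows that
$$\mathbb E(\Pi(c)-c)^+=\frac{c^{c+1}e^{-c}}{c!}\ge\frac{\sqrt c}{e}.$$
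Hence $\eta\ge1/(2e\sqrt{C_2})$. The right side of (5.2) is $1+\eta/2$, which completes the proof. ∎

### 5.2 Plans with a bounded number of switches

*Proof of the lower bounds in Theorem 3.3.* Fix $m$, and take $h_0=0$, $h_1=C_1$ and $h_2=M$. An independent job costs $C_1$ in expectation. A job entering Station 2 as its $\ell$th occupant costs $\max\{\ell,C_2\}$.

During a run of collaborative jobs, $\ell_j$ never decreases. Until it reaches $C_1$, it increases at each step with probability at least $\delta(C_1-1)=1/(1+M)$. After it reaches $C_1$, every further job in the run costs $C_1$. A plan with at most $s$ switches therefore costs at least
$$C_1\big[I-(s+1)C_1(1+M)\big].$$
The holding policy with $J=I$ costs $(pC_1+(1-p)C_2)I+O(1)$. Hence
$$\liminf_{n\to\infty}\Gamma_s\ge\frac1{p+(1-p)z}.$$
At $m=1$ we have $p=1-z$, and the bound is $1/(1-z+z^2)$. As $m\to\infty$, we have $p\to0$, and the bound tends to $1/z$. ∎

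## 6 Conclusion

For an idle start, observing station occupancy in the model of [1] is worth a factor of at most $1+1/\sqrt2$, and this constant is best possible. When collaboration is faster, a constant guarantee requires an unbounded number of switches. When it is not faster, one switch is within $4/3$ of optimal. Two directions remain open.

**Finer constants.** For $C_2\ge2$ and faster collaboration, we have determined only the order of the worst-case loss. We also do not know whether the term $O(1/i)$ in Corollary 3.4 can be removed.

**Partial observation.** A controller that records completion times can infer something about the occupancy. Our lower bounds do not cover such controllers.

## A Appendix

### A.1 Preliminaries for the supporting results

For $k=C_1-\ell\ge1$, put $D(i,\ell)=v(i,k,\ell)-v(i,k-1,\ell+1)$. The following results of [1] hold for all $i\ge0$.

- **(a)** If $\mu_1\ge\mu_2$, then $D(i,\ell)$ is non-increasing in $i$ [1, Proposition 3.5].
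- **(b)** If $\mu_2\ge\mu_1$, $\ell\ge C_2$ and $\frac{h_1}{\mu_1}\le\frac{\ell+1}{C_2}\frac{h_2}{\mu_2}$, then $D(i,\ell)\le0$ [1, Corollary 3.10].
- **(c)** If $\mu_2\ge\mu_1$, $\ell<C_2$ and $\frac{h_1}{\mu_1}>\frac{h_2}{\mu_2}$, then $D(i,\ell)>0$ [1, Proposition 3.6].

*Proof of Lemma 3.5.* Let $\ell_0$ be the smallest minimizer of $v(I,C_1-\ell,\ell)$. When a later job leaves $i$ jobs in the queue and sees $\ell$ at Station 2, send it there exactly when $D(i,\ell)>0$. This policy is optimal. Statements 2 and 3 follow directly from (b) and (c).

For Statement 1, we maintain the property that $\ell_j=0$ or $D(I-j,\ell_j-1)>0$. It holds at $j=0$ by the choice of $\ell_0$. If it holds at $j$ and $\ell_j>0$, then (a) gives $D(I-j-1,\ell_j-1)>0$. A completion at Station 2 is therefore followed by a collaborative assignment, and the occupancy cannot fall. If the occupancy stays the same, the property persists. If it rises, the property holds by the decision rule. ∎

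*Proof of Lemma 3.6.* Let $N_1,N_2$ count completions at the two stations. The first $\min\{n,C_1+N_1+N_2\}$ jobs of the plan have started. Suppose both counts are at least as large in the first system, and the counts at one station are equal. That station then has at least as many occupants in the first system, and hence at least as high a completion rate.

We can therefore couple each completion at that station in the second system with one in the first. This preserves the order of both counts, so the queue in the first system is never longer. ∎

### A.2 Proofs of the results on front-loading

*Proof of Proposition 3.7.* With $u$ fast jobs in service, the next completion is fast with probability
$$q_u=\frac{u\mu}{\sigma+u(\mu-\nu)},$$
which increases with $u$. Every fast job is either among the first $I$ completions or in service when the queue empties. Hence $a\le\bar u+Iq_{\bar u}=a_{\bar u+I}$.

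**Step 1: the gain from one fast job.** Let $\phi(i,u)$ be the remaining expected total time in queue when $i$ jobs wait, $u$ fast jobs are in service, and all later jobs are slow.

To construct this system, split a Poisson process $R$ of rate $\sigma$ into $\bar u$ streams of rate $\nu$ and a remainder. Fast job $s$ completes at the first point of stream $s$ or when an independent exponential clock of rate $\mu-\nu$ rings, whichever comes first. Every other point of $R$ is a slow completion. These rules give the required rates.

Let $\xi_s(t)$ indicate that clock $s$ rang by time $t$ and before the first point of its stream. The number of completions by time $t$ is $R(t)+\sum_{s\le u}\xi_s(t)$, so
$$\phi(i,u)=\int_0^\infty\mathbb E\Big(i-R(t)-\sum_{s\le u}\xi_s(t)\Big)^+dt.$$
By the symmetry of the streams, the **gain** $e(i,u)=\phi(i,u-1)-\phi(i,u)$ equals
$$e(i,u)=\int_0^\infty\mathbb P\Big(\xi_1(t)=1,\ R(t)+\sum_{s=2}^u\xi_s(t)<i\Big)dt.$$
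Since each $\xi_s$ is binary, inclusion of these events gives
$$0\le e(i',u')\le e(i,u)\quad\text{whenever } i'\le i\text{ and } i'-u'\le i-u.\tag{A.1}$$

**Step 2: comparing gains.** Suppose the $r$th fast job under $\pi$ starts at the $j$th completion, leaving $u$ fast jobs in service, itself included. If it starts at time zero, set $j=0$ and $u=r$. Assign it the gain $e_r=e(I-j,u)$. The function $\phi$ satisfies $\phi(0,u)=0$ and
$$\phi(i,u)=\frac{i}{\sigma+u(\mu-\nu)}+q_u\phi(i-1,u-1)+(1-q_u)\phi(i-1,u).$$
Telescoping this identity along the trajectory of $\pi$ yields
$$W_0^\pi=\phi(I,0)-\mathbb E\sum_re_r,\tag{A.2}$$
where the sum runs over its fast jobs.

Couple $\pi$ with $\pi_{\bar u+I}$ by using the same uniform variable at each completion, and mark the latter policy's quantities by hats. Since $q_u\le q_{\bar u}$, every fast completion under $\pi$ is also fast under $\pi_{\bar u+I}$.

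Let $S$ be the number of slow completions under $\pi$ by the time its $r$th fast job starts. Then $r=u+j-S$. By completion $j$, policy $\pi_{\bar u+I}$ has started at least $\bar u+j-S\ge r$ fast jobs. Its $r$th fast job therefore exists, with $\hat j\le j$ and $\hat S\le S$. Since $(I-j)-u=I-S-r$, inequality (A.1) gives $e_r\le\hat e_r$.

**Step 3: optimality of the mixture.** Put $g_r=e(I,r)$ for $1\le r\le\bar u$, and $g_{\bar u+J}=e(I-J,\bar u)$ for $1\le J\le I$. By (A.1), this sequence is non-negative and non-increasing. By (A.2),
$$W_0^{\pi_{r-1}}-W_0^{\pi_r}=g_r(a_r-a_{r-1}).$$
In particular, $W_0^{\pi[a']}$ is non-increasing in $a'$. Choose $s$ with $a_{s-1}\le a\le a_s$. Then
$$\begin{aligned}
W_0^\pi+g_sa&=\phi(I,0)-\mathbb E\sum_r(e_r-g_s)\\
&\ge\phi(I,0)-\mathbb E\sum_r(\hat e_r-g_s)^+\\
&=\phi(I,0)-\sum_{r<s}(g_r-g_s)(a_r-a_{r-1})\\
&=W_0^{\pi[a]}+g_sa.
\end{aligned}$$
This proves the proposition. ∎

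*Proof of Proposition 3.8.* For $\ell\ge C_2$, we have $\delta(\ell)=\rho(k)$, where $\rho(k)=k/(k+M)$. The function $\rho$ is increasing and concave on $[0,\infty)$. It is 1-Lipschitz there because $M\ge1$.

**Step 1: a lower bound for $\pi$.** Define
$$G_0=0,\qquad G_{j+1}=G_j+\rho(\min\{K,a-G_j\}).$$
This recursion iterates a non-decreasing map of $[0,a]$ into itself. Since $\mathbb Ek_j\le\min\{K,a-F_j\}$, Jensen's inequality and induction give
$$F_j\le G_j.\tag{A.3}$$
This holds under both $\pi$ and $\pi[a]$.

For $C_2\le\ell\le C_1$, we have
$$M\ell\tau(\ell)=C_1-(C_1+M)\delta(\ell),\qquad \Psi(\ell)=\frac{\ell(\ell+1)+C_2(C_2-1)}2.$$
Also $\mathbb E\ell_I=C_1-a+F_I$. Hence (3.4) becomes
$$MW_2=\Lambda_I(F_I)+\tfrac12\operatorname{Var}(\ell_I),\tag{A.4}$$
where
$$\Lambda_j(F)=C_1j-(C_1+M)F+\frac{(C_1-a+F)(C_1-a+F+1)+C_2(C_2-1)}2.$$
On $[0,a]$, the derivative of $\Lambda_j$ is at most $1/2-M<0$. By (A.3),
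$$MW_2^\pi\ge\Lambda_I(G_I).\tag{A.5}$$

**Step 2: an upper bound for $\pi[a]$.** All random quantities now refer to $\pi[a]$. If $a\le K$, put $j_0=0$. Otherwise choose $j_0$ with $K+(j_0-1)p<a\le K+j_0p$. Then:

- $k_j=K$ for $j<j_0$, and $F_{j_0}=G_{j_0}=pj_0$;
- $Y_j=0$ for $j\ge j_0$;
- $k_{j_0}$ takes at most two adjacent values in $[0,K]$, with mean $\bar k=a-G_{j_0}$.

The last property gives $\operatorname{Var}(k_{j_0})\le\min\{\bar k,K-\bar k\}$.

Let $A_j$ be the contribution of the first $C_1+j$ jobs to (3.3). Applying (A.4) to the system with only $C_1+j_0$ jobs gives
$$A_{j_0}=\Lambda_{j_0}(G_{j_0})+\tfrac12\operatorname{Var}(k_{j_0}).$$
For $j_0\le j<I$, put $x=C_1-a+G_j$ and $f=G_{j+1}-G_j=\rho(C_1-x)$. By (3.3) and (A.3),
$$A_{j+1}-A_j=\mathbb E\ell_{j+1}=C_1-a+F_{j+1}\le x+f.$$
Using $f\,(M+C_1-x)=C_1-x$, we also obtain
$$\Lambda_{j+1}(G_{j+1})-\Lambda_j(G_j)=x+\frac{f(f+1)}2.$$
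Thus $A_j-\Lambda_j(G_j)$ grows by at most $f/2$ at this step. The values of $f$ sum to at most $\bar k$, so
$$MW_2^{\pi[a]}-\Lambda_I(G_I)\le\frac{\min\{\bar k,K-\bar k\}+\bar k}{2}\le\min\{a,K/2\}.$$
Together with (A.5), this proves the result. ∎

### A.3 Construction of the regular sequence

*Proof of Lemma 3.9.* Put $q=(1+\varepsilon)p$. If $q\ge1$, take $\tilde Y_j=1$ for all $j$. Then $Z_j=0$ and (3.5) holds.

Suppose $q<1$. Extend $X$ to negative indices by independent copies, and let $\omega$ be an independent uniform variable on $[0,1)$. Define
$$S_j=\lfloor\omega+(j+1)q\rfloor-\lfloor\omega+jq\rfloor,\qquad Z_j^\circ=\sup_{t\ge0}\big[X(j-t,j)-S(j-t,j)\big].$$
Then $Z^\circ_{j+1}=(Z^\circ_j+X_j-S_j)^+$.

Let $\omega_j$ be the fractional part of $\omega+jq$. Since $S(j-t,j)=-\lfloor\omega_j-tq\rfloor$, we have
$$Z_j^\circ=\lfloor\omega_j+H_j\rfloor,\qquad\text{where } H_j=\sup_{t\ge0}\big[X(j-t,j)-tq\big].$$
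The variable $\omega_j$ is uniform and independent of $H_j$. Hence $\mathbb EZ_j^\circ=\mathbb EH_j$, which does not depend on $j$.

Kingman's bound [13] states that a random walk whose i.i.d. increments have mean $-\beta<0$ and finite variance $s^2$ has expected supremum at most $s^2/(2\beta)$. Therefore
$$\mathbb EZ_j^\circ\le\frac{p(1-p)}{2(q-p)}=\frac{1-p}{2\varepsilon}.$$

Obtain $\tilde Y$ from $S_0,S_1,\dots$ by changing its first $Z_0^\circ$ ones to zeros. This sequence depends only on $\omega$ and $(X_j)_{j<0}$, as required. Let $R_j$ be the number of these changes made at indices $j$ or later, so that $R_0=Z_0^\circ$.

We claim that $Z_j^\circ=Z_j+R_j$. This holds at $j=0$. If $R_j=0$, the two recursions agree. If $R_j>0$, then $Z^\circ$ changes by $X_j-S_j$, while $Z$ changes by $X_j$ and $R$ by $-S_j$. The claim follows by induction.

Consequently,
$$Z_j\le Z_j^\circ,\qquad \tilde Y(0,j)+Z_j=S(0,j)+Z_j^\circ-Z_0^\circ.$$
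Taking expectations and using $\mathbb ES(0,j)=qj$ proves (3.5). ∎
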